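\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{requirement}{Requirement}
\newtheorem{remark}{Remark}
\newtheorem{datamodel}{Data Model}
\newcommand{\R}{\mathbb R}\newcommand{\C}{\mathbb C}\newcommand{\E}{\mathbb E}
\newcommand{\calS}{\mathcal S}\newcommand{\calH}{\mathcal H}
\newcommand{\calV}{\mathcal V}\newcommand{\calW}{\mathcal W}\newcommand{\calE}{\mathcal E}
\newcommand{\ba}{\mathbf a}\newcommand{\bd}{\mathbf d}\newcommand{\bg}{\mathbf g}
\newcommand{\bv}{\mathbf v}\newcommand{\bx}{\mathbf x}\newcommand{\by}{\mathbf y}
\DeclareMathOperator{\aff}{aff}\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Sym}{Sym}\DeclareMathOperator{\spn}{span}

\begin{document}
\title{Noiseless Clustering of Nearly Orthogonal Subspaces\\ Is Computationally Hard}
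\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a union of subspaces can be clustered efficiently when the points of each cluster are only assumed to be in general position. Under the subexponential hardness of Module Learning With Errors (Module-LWE), the answer is no. No polynomial-time algorithm labels even $1\%$ of the points correctly, although there is no noise, the sample size is an arbitrarily large polynomial, and every two subspaces have affinity at most $0.01$. The same construction shows that robust subspace recovery is hard in the general position model of Hardt and Moitra. For hyperplanes with equally likely clusters, hardness follows from ordinary LWE. We also prove an unconditional statistical query lower bound of $r^{\Omega(\log m)}$ for $m$ subspaces of dimension $r$ with small intersections. A complementary algorithm shows that quasi-polynomial time and sample size suffice for such subspaces.
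\end{abstract}

\section{Introduction}
In subspace clustering, unlabeled points lie on a union of unknown linear subspaces, and the task is to group them by subspace \cite{vidal}. Guarantees for efficient methods usually have two hypotheses. The first keeps the subspaces apart. The second requires the points to be well spread inside each subspace, through a random model, an inradius or a permeance statistic \cite{ssc,sc,tsc,rahmani}. Much effort has gone into weakening the first. In particular, Rahmani \cite{rahmani} showed that Matrix Factorization based Clustering (MFC) and Innovation Pursuit (iPursuit) produce good adjacency matrices for heavily intersecting subspaces. That paper also suggests that the permeance statistics in its conditions may reflect the worst-case analysis more than a need of the algorithms.

The second hypothesis is not needed for identifiability. If the points of each cluster are in general position, exhaustive search finds every large cluster. This leaves a basic question: \emph{given noiseless data, many points and well separated subspaces, is general position enough for some efficient algorithm?} We answer it in the negative.

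\noindent\textbf{Summary of contributions:}

\noindent$\bullet$ Under a Module-LWE assumption, noiseless subspace clustering in general position has no polynomial-time algorithm. This holds for arbitrarily small constant affinity and arbitrarily small constant target accuracy (Theorem~\ref{thm:main}). To our knowledge, no hardness result was known for real data with large clusters in general position.

\noindent$\bullet$ Under the same assumption, recovering one subspace among outliers is hard in the model of \cite{hm} (Theorem~\ref{thm:rsr}). Under ordinary LWE, clustering equally likely hyperplanes with orthogonal normals is hard (Theorem~\ref{thm:hyp}).

\noindent$\bullet$ When the intersections are at most a constant fraction of the dimension, statistical query algorithms need $r^{\Omega(\log m)}$ resources (Theorem~\ref{thm:sq}). For comparison, we show that $(mr)^{O(\log m)}$ points and a corresponding running time suffice (Theorem~\ref{thm:upper}).

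\subsection{Notation and Definitions}
There are $N$ points in $\R^M$ and $m$ subspaces, each of dimension $r$. If two subspaces have orthogonal projectors $\mathbf P,\mathbf P'$ and principal angles $\theta_i$, their affinity is
$$
\aff(\calS,\calS')=\|\mathbf P\mathbf P'\|_F/\sqrt r=\Big(\frac1r\sum_i\cos^2\theta_i\Big)^{1/2}.
$$
For a real or complex subspace $\calH$, we write $\Sym^t\calH=\spn\{\by^{\otimes t}:\by\in\calH\}$. Its linear functionals are the homogeneous polynomials (forms) of degree $t$ on $\calH$. The product $\ba\cdot\bx=\sum_i a_ix_i$ involves no conjugation. We often use the Schwartz--Zippel bound: a nonzero polynomial of degree at most $t$, evaluated at independent variables each uniform on a set of size $G$, vanishes with probability at most $t/G$.

\subsection{Data Model}
\begin{datamodel}\label{dm}
Each point $\bd_i\in\R^M$, $1\le i\le N$, lies on exactly one of the distinct $r$-dimensional subspaces $\calS_1,\dots,\calS_m$. The points on $\calS_k$ form cluster $k$. Any $r$ or fewer points of one cluster are linearly independent.
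\end{datamodel}
An $r$-dimensional subspace with more than $mr$ points contains $r$ points of one cluster, so it is one of the $\calS_k$. Hence all clusters of that size are identifiable.

\section{Related Work}
Sparse representation, thresholding and $K$-subspaces have polynomial-time guarantees for well spread data under affinity or incoherence conditions \cite{ssc,sc,tsc,kss}. For Gaussian data, affinity conditions can be removed at a cost that is superpolynomial in $m$ \cite{dk,anderson}. Generalized PCA \cite{gpca} handles algebraically generic data using $\binom{M+m-1}{m}$ monomials, and lower degrees suffice under non-degeneracy conditions \cite{chandra}. A single subspace among outliers in general position can be recovered when it holds more than a fraction $r/M$ of the points \cite{hm,lz}. Smaller fractions can be handled for smoothed outliers \cite{bcpv}.

Worst-case hardness is known for covering and degeneracy problems \cite{mt,khachiyan,bentert}, but these results do not provide large clusters in general position. Hardt and Moitra \cite{hm} derived hardness of robust subspace recovery from Small Set Expansion, using points with two nonzero coordinates. They observed that general position seems to make the problem much easier, and they asked for hardness from a standard assumption when $r<M-1$. Mixtures of subspaces over finite fields are studied in \cite{cdv}.

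The closest work is on continuous LWE \cite{clwe,gvv}, which gives hard distributions concentrated \emph{near} parallel hyperplanes. After homogenization, those hyperplanes have affinity close to one. Noiseless versions of that problem can be solved by lattice reduction \cite{zadik}. We borrow two ideas from this area. LWE samples satisfy one of a few linear equations, as exploited by Arora and Ge \cite{ag}. Polynomial lifts transfer lattice hardness to linear models, as in \cite{ks}. What we add is the use of a number field, which keeps the lift small and yields both general position and low affinity.

\subsection{A Brief Overview of Module-LWE}
Let $n$ be a power of two, $\zeta=e^{\mathrm i\pi/n}$ and $R=\mathbb Z[\zeta]\subset\C$. Each element of $R$ is a unique integer combination of $1,\zeta,\dots,\zeta^{n-1}$, and we call these integers its coefficients. The ring has $n$ automorphisms $\sigma$, given by $\zeta\mapsto\zeta^j$ for odd $j$. For $0\ne w\in R$, the product $\prod_\sigma\sigma(w)$ is a nonzero integer.

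Fix a rank $h$, a modulus $q$ and a distribution $\chi$ on $R$, and put $\Lambda=hn$. A secret $\bx\in R^h$ is drawn from $\chi^h$. A sample is a pair $(\ba,b)\in R^h\times R$ with coefficients in $\{0,\dots,q-1\}$, where $\ba$ is uniform. In the \emph{planted} case, $b\equiv\ba\cdot\bx+e\pmod q$ with a fresh $e\sim\chi$. In the \emph{null} case, $b$ is uniform and independent of $\ba$. An algorithm \emph{distinguishes} the two cases if its acceptance probabilities differ by at least $1/4$. The case $n=1$ is ordinary LWE \cite{regev} with a short secret \cite{acps}.

\begin{assumption}\label{asm}
There is $\nu>0$ such that the following holds for every integer $c\ge 8$. For $h=\lfloor n/\log_2n\rfloor$, there are moduli $q\in[\Lambda^c,2\Lambda^c]$ and distributions $\chi$ with coefficients in $[-\Lambda,\Lambda]$ such that no algorithm with running time $2^{\Lambda^{1/2+\nu}}$ distinguishes the two cases for infinitely many $n$.
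\end{assumption}
A usual choice of $\chi$ has rounded Gaussian coefficients of standard deviation $\sqrt\Lambda$, for which truncation at $\Lambda$ is negligible. Module-LWE has reductions from worst-case problems on module lattices \cite{ls}. For polynomial moduli, the best known attacks take time $2^{\Omega(\Lambda)}$, far more than we assume.

\section{Assessing a Clustering Method}
A lower bound is strongest when little is asked of the algorithm. We therefore use a weak criterion.

\begin{requirement}\label{req}
The algorithm partitions the points into at most $m$ groups. It has \emph{accuracy} $\epsilon$ if at least $\epsilon N$ points are labeled correctly when each group is given its most frequent true label.
\end{requirement}

Even this is enough to expose a linear dependence, by the sampling argument of \cite{hm}.

\begin{lemma}\label{lm:dep}
Let $\rho=M/r$ and $N\ge\rho mM$. Given a partition with accuracy $3/\rho$ of points on $m$ subspaces of dimension $r$, one can find $M$ linearly dependent points with probability $0.99$, using $O(\rho m)$ determinants.
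\end{lemma}

It thus suffices to construct clustered data that cannot be distinguished from data in which every $M$ points are independent.

\section{Theoretical Studies}
We first describe the construction and then state its consequences. All proofs are in the appendices.

\subsection{The Connection Between Module-LWE and Unions of Subspaces}
A planted sample satisfies $b-\ba\cdot\bx=e+qz$ exactly, where $e$ and $z$ have small coefficients. The right side takes only $\Lambda^{O(n)}$ values, whatever $q$ is. So the vectors $(\ba,b,1)$ lie on $\Lambda^{O(n)}$ hyperplanes of $\C^{h+2}$. Three facts turn this into the instance we need.

First, the dimension $h+2$ is much smaller than the security parameter $hn$. We can afford a polynomial lift of size $2^{O(n)}$, which turns hyperplanes into subspaces of small relative dimension.

Second, each coordinate of $\ba$ ranges over $q^n$ complex numbers. Accidental dependencies are therefore rare even for a polynomial modulus. Random multipliers remove the remaining ones.

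Third, two of the hyperplanes may be very close, but most of their algebraic conjugates are not. Stacking all conjugates makes the affinity small.

\begin{algorithm}
\caption{From One Sample to One Data Point}\label{alg:red}
\textbf{Input.} A sample $(\ba,b)$ and integers $P,t,K,p,G$.

\textbf{1. Shift.} Draw $u_1,u_2\in R$ with independent coefficients uniform on $\{-P,\dots,P\}$. Set $\by=(\ba,\ b+u_1+qu_2,\ 1)$.

\textbf{2. Lift.} Let $\bv=\varphi(\by)$ list the monomials $\by^\beta$ of degree $t$, each multiplied by $\lceil K\sqrt{t!/\beta!}\,\rceil$.

\textbf{3. Randomize.} For each automorphism $\sigma$, draw $\bg_\sigma\in\C^p$ with independent real and imaginary parts uniform on $\{1,\dots,G\}$.

\textbf{Output:} $\bd=(\sigma(\bv)\otimes\bg_\sigma)_\sigma$, read as a real vector.
\end{algorithm}

The entries of $\bd$ are real elements of $\mathbb Q(\zeta)$ and are given to the clustering algorithm exactly. The lower bounds then also cover algorithms that round them to any polynomial number of bits.

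\subsection{Nearly Orthogonal Subspaces}
\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{asm} holds. Fix $\epsilon\in(0,1)$ and an integer $C\ge3$. For infinitely many $M$, there is a random set of $N=M^C$ points on $m\le M^\epsilon$ subspaces of $\R^M$, of dimension $r\le\epsilon M$, with the following properties.
\begin{enumerate}
\item[(a)] Every two subspaces have affinity at most $\epsilon$. All pairs meet in the same subspace, whose dimension is at most $\epsilon r$.
\item[(b)] Given the subspaces, the labeled points are i.i.d. Clusters of one common probability, at least $1/m$, carry at least $1-\epsilon$ of the mass.
\item[(c)] The data follow Data Model~\ref{dm} with probability at least $0.98$.
\item[(d)] Every algorithm with running time $\exp((\log M)^{1+\nu})$ attains accuracy $\epsilon$ with probability less than $1/2$ when $M$ is large.
\end{enumerate}
\end{theorem}

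These subspaces have the common intersection structure studied in \cite{rahmani}, and their innovative components make up almost all of their dimension. Theorem~\ref{thm:main} shows that such favorable geometry cannot replace a quantitative hypothesis on the points. This applies to MFC, iPursuit and every other polynomial-time method.

Dropping the last coordinate of $\by$ leaves one subspace and puts all other points in general position.

\begin{theorem}\label{thm:rsr}
Suppose Assumption~\ref{asm} holds. Fix $\epsilon\in(0,1)$ and integers $\rho\ge2$, $C\ge3$. For infinitely many $M$, there are a random subspace $\calS\subset\R^M$ of dimension $r=M/\rho$ and $N=M^C$ points, i.i.d.\ given $\calS$, each of which is an inlier (a point of $\calS$) with probability at least $M^{-\epsilon}$. With probability at least $0.98$, a set of $M$ points is independent if and only if it has at most $r$ inliers. Every algorithm with running time $\exp((\log M)^{1+\nu})$ finds $r+1$ inliers with probability less than $1/2$ when $M$ is large.
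\end{theorem}
The independence property is exactly Condition~2.1 of \cite{hm}. The theorem answers their question within their own model, at inlier fraction $M^{-\epsilon}$. It makes no claim about fractions just below $r/M$.

\subsection{With the Ordinary LWE Assumption}
In Theorem~\ref{thm:main}, a small part of the data lies in lighter clusters. For hyperplanes we can make all clusters equally likely, and ordinary LWE suffices.

\begin{theorem}\label{thm:hyp}
Let $n=1$ and let $\chi$ be supported on $[-h,h]$. Put $m=(2h+1)(4h^2+1)$ and $M=m(h+1)$, and suppose $q\ge(400m^2N)^2$. There is a randomized polynomial-time map from $N$ samples to $N$ points of $\mathbb Z^M$ with the following properties. In the planted case, the points lie on $m$ hyperplanes with mutually orthogonal normals, the labels are i.i.d.\ uniform, and Data Model~\ref{dm} holds with probability at least $0.98$. In the null case, every $M$ points are independent with probability at least $0.98$.
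\end{theorem}
Consequently, finding $M$ points of one cluster is as hard as LWE. If LWE with polynomial moduli has no polynomial-time algorithm, neither does this task. If LWE needs time $2^{h^{\Omega(1)}}$, then the task needs time $2^{m^{\Omega(1)}}$ for every polynomial $N$.

\subsection{Without Cryptographic Assumptions}
A statistical query algorithm accesses a distribution by asking for means of functions with values in $[-1,1]$. Each answer may be wrong by a tolerance $\xi$. The next result lifts an arrangement of equally spaced lines in a hidden plane. Hidden subspace constructions go back to \cite{dks}, and equally spaced directions were used for neural networks in \cite{dkkz}.

\begin{theorem}\label{thm:sq}
Let $h,m\ge2$, $t\ge1$, $M=\binom{h+1+t}{h+1}$ and $r=\binom{h+t}{h}$. There is a random uniform mixture on $m$ subspaces of $\R^M$ of dimension $r$, with pairwise intersections of dimension $rh/(h+t)$, whose samples follow Data Model~\ref{dm} almost surely. There is also a fixed distribution that gives mass zero to every hyperplane. Distinguishing the two with $Q$ queries of tolerance $\xi$ requires
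$$
\frac{Q}{\xi^2}\ge\frac1{28}\binom{2m+h}{h}.
$$
In particular, let $t=(\rho-1)(h+1)$ for an integer $\rho\ge2$, and let $m\ge(\log_2r)^2$. Then $r=M/\rho$, the intersections have dimension at most $r/\rho$, and $28\,Q/\xi^2\ge r^{\log m/(2\log 5\rho)}$.
\end{theorem}

\begin{remark}
Lower bounds in restricted models can mispredict the difficulty of subspace problems \cite{zadik,jv}. Theorem~\ref{thm:sq} indicates the exponent, while Theorems~\ref{thm:main}--\ref{thm:hyp} apply to all algorithms.
\end{remark}

\subsection{Comparison with an Upper Bound}
Theorem~\ref{thm:main} gives only a quasi-polynomial lower bound. The next result shows that quasi-polynomial resources do suffice. Algorithm~\ref{alg:up} repeatedly passes to the neighbors of one point in a regularized MFC graph. It equalizes leverage scores by the reweighting of \cite{cohen}, in the spirit of the radial isotropic position used in \cite{hm}. Scale the data so that $\|\bd_i\|_2\le1$. Let $\omega>0$ be a known lower bound on the least singular value of every independent set of data points.

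\begin{theorem}\label{thm:upper}
Suppose Data Model~\ref{dm} holds and $\dim(\calS_j\cap\calS_k)\le(1-\gamma)r$ for $j\ne k$, where $1/r\le\gamma\le1$. Let $\alpha\in(0,1/2]$ and $T=\lfloor2\ln(1/\alpha)/\ln(1+\gamma)\rfloor+1$. If $\alpha N\ge2000\,m(2r)^{T+2}$, then all clusters with at least $\alpha N$ points can be found exactly, with probability $0.99$, in $(r/\alpha)^{O(T)}\mathrm{poly}(N,M,\log(1/\omega))$ arithmetic operations.
\end{theorem}

\begin{algorithm}
\caption{One Run of Iterated MFC}\label{alg:up}
Set $\delta=\gamma/40$, $\bar r=(1-2\delta)(1+\gamma)r$ and $Y=\{1,\dots,N\}$. Repeat $T$ times, or until $Y$ is empty:

\textbf{1.} Set $\theta=\bar r/|Y|$ and $\lambda_i=2M\theta/(\delta\omega^2)$ for $i\in Y$. As functions of $\lambda$, define $\mathbf H=\mathbf I+\sum_{i\in Y}\lambda_i\bd_i\bd_i^T$ and $A_{ij}=\sqrt{\lambda_i\lambda_j}\,\bd_i^T\mathbf H^{-1}\bd_j$.

\textbf{2.} While some $A_{ii}>\theta$, multiply that $\lambda_i$ by $1-\delta$. Let $F$ be the set of points whose weight never changed.

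\textbf{3.} If possible, draw $r$ distinct points at random from all data points in $\spn F$. Output their span if it contains at least $\alpha N$ points.

\textbf{4.} Draw $j\in Y$ uniformly. Keep each $i\in Y$ independently with probability $A_{ij}^2/\theta^2$.
\end{algorithm}

Taking $\alpha=0.01/m$ labels $99\%$ of the points. For constant $\gamma$ and $m\le\mathrm{poly}(r)$, the cost is governed by $r^{O(\log m)}$, which matches Theorem~\ref{thm:sq} up to a constant in the exponent.

\subsection*{Conclusion}
General position makes a union of subspaces identifiable, but under lattice assumptions it does not make clustering tractable. This remains true without noise and at small affinity. Our hard points are very unevenly spread: in Theorem~\ref{thm:main} they lie on a low-dimensional variety inside each subspace. Two questions remain open. Does Theorem~\ref{thm:main} hold with all clusters equally likely? Does it hold when each cluster has a density on its subspace?

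\appendices
\section{Proofs of the Main Results}
We use three lemmas, which are proved in the next section.

\begin{lemma}\label{lm:lift}
Let $\calH\ne\calH'$ be hyperplanes of $\R^{h+2}$ or $\C^{h+2}$ whose normal lines make an angle $\theta$. Then $\Sym^t\calH$ and $\Sym^t\calH'$ have dimension $r_0=\binom{h+t}{h}$. Their intersection is $\Sym^t(\calH\cap\calH')$, of dimension $r_0h/(h+t)$. Their squared affinity is at most $h/((h+t)\sin^2\theta)$.
\end{lemma}

\begin{lemma}\label{lm:rank}
Let $(\bv_i,k_i)$, $i\le N$, be i.i.d.\ labeled vectors. Fix a label $k$ and a subspace $\calV$. Suppose $\mathbb P[k_i=k,\ \bv_i\in\calW]\le\eta$ for every subspace $\calW\not\supseteq\calV$. Then, with probability at least $1-4N\sqrt\eta$, every set $U$ of indices with label $k$ satisfies
$$\rank\{\bv_i:i\in U\}\ge\min(\dim\calV,\ |U|/2).$$
\end{lemma}

\begin{lemma}\label{lm:rado}
Let $\mathbf L_1,\dots,\mathbf L_N$ be fixed real matrices with column spaces $\calE_i\subseteq\R^M$. Let $\bd_i=\mathbf L_i\bg_i$, where all entries of the $\bg_i$ are independent and uniform on $\{1,\dots,G\}$, and $G=100M(N+1)^M$. With probability at least $0.99$, the points $\{\bd_i\}_{i\in J}$ are independent for every $J$ such that
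\begin{equation}\label{eq:hall}
\dim\sum_{i\in U}\calE_i\ge|U|\quad\text{for all }U\subseteq J.
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lm:dep}}\\
Groups with fewer than $M$ points hold at most $mM\le N/\rho$ points in total. So in some group of size at least $M$, one cluster has a share of at least $2/\rho$. Let $X$ be the number of points of that cluster in a random $M$-subset of the group. Then $2r\le\E X\le r+M\,\mathbb P[X>r]$, so $\mathbb P[X>r]\ge1/\rho$. The subset is dependent when $X>r$. Testing $\lceil5\rho\rceil$ subsets per group succeeds with probability at least $1-e^{-5}$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:main}}\\
\emph{Parameters.} Put $K=\lceil8/\epsilon^2\rceil$ and $c=13\lceil1/\epsilon\rceil(2C+4)$. Take $h,q,\chi$ from Assumption~\ref{asm}, with $n$ large. Set
$$
Z=2\Lambda^2,\quad P=\Lambda^5,\quad \rho=Kq^{4K+8},\quad t=(\rho-1)(h+1),\quad p=\Lambda^{12n\lceil1/\epsilon\rceil}.
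$$
The vector $\varphi(\by)$ has length $M_0=\binom{\rho(h+1)}{h+1}\le(e\rho)^{h+1}=2^{O(n)}$, because $\log\rho=O(\log n)$. Also $r_0=\binom{h+t}{h}=M_0/\rho$. Put $M=2npM_0$, $r=2npr_0=M/\rho$ and $N=M^C$. For large $n$,
\begin{equation}\label{eq:size}
p\le M\le\Lambda^{13n\lceil1/\epsilon\rceil},\qquad t\le M,\qquad \eta:=t/q^n\le M^{-2C-3}.
\end{equation}
Apply Algorithm~\ref{alg:red} to $N$ planted samples, with $G$ as in Lemma~\ref{lm:rado}. This takes time $\mathrm{poly}(M)$. Until the last step of the proof, the secret $\bx$ is fixed.

\emph{The subspaces and part (b).} Each coefficient of $\ba\cdot\bx$ is a signed sum of $\Lambda$ terms of size at most $q\Lambda$. Hence $b-\ba\cdot\bx=e+qz$, where $e$ and $z$ have coefficients in $[-Z,Z]$. It follows that
\begin{equation}\label{eq:y}
\by=(\ba,\ \ba\cdot\bx+w,\ 1),\qquad w=(e+u_1)+q(z+u_2).
\end{equation}
We call $w$ the label. It lies in the set $\Omega$ of all $w_1+qw_2$ such that $w_1,w_2$ have coefficients in $[-P-Z,P+Z]$. This representation is unique because $q>2(P+Z)$. Thus
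$$m:=|\Omega|=(2P+2Z+1)^{2n}\le\Lambda^{12n}\le M^\epsilon.$$
If the coefficients of $w_1,w_2$ lie in $[-P+Z,P-Z]$, the label has probability exactly $(2P+1)^{-2n}\ge1/m$, whatever $e$ and $z$ are. Such labels have total mass $(1-\frac{2Z}{2P+1})^{2n}\ge1-4/\Lambda^2$. This proves (b).

For $w\in\Omega$, let $\calH_w^\sigma\subset\C^{h+2}$ be the kernel of the linear form with coefficient vector $\mathbf c_w^\sigma=(-\sigma(\bx),1,-\sigma(w))$. Define
$$
\calV_w^\sigma=\spn\varphi(\calH_w^\sigma),\qquad \calS_w=\bigoplus_\sigma\calV_w^\sigma\otimes\C^p.
$$
The real dimension of $\calS_w$ is $r$. By \eqref{eq:y}, a point with label $w$ lies in $\calS_w$. It does not lie in $\calS_{w'}$ for $w'\neq w$, since the form $(\mathbf c_{w'}^\sigma\cdot\by)^t$ vanishes on $\calH_{w'}^\sigma$ but not at $\sigma(\by)$.

\emph{Part (a).} The numbers $\sqrt{t!/\beta!}\,\by^\beta$ are orthonormal coordinates of $\by^{\otimes t}$. Therefore $\calV_w^\sigma=\mathbf B\,\Sym^t\calH_w^\sigma$, where $\mathbf B$ is diagonal with entries in $[1,1+1/K]$. The intersection $\calH_w^\sigma\cap\calH_{w'}^\sigma$ is the same for all $w\ne w'$. By Lemma~\ref{lm:lift}, so is $\calS_w\cap\calS_{w'}$, and its dimension is $rh/(h+t)\le r/\rho\le\epsilon r$.

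Fix $w\ne w'$ and put $\Gamma=q^2$. For large $n$ we have $|\sigma(w)|\le n(P+Z)(1+q)\le\Gamma/4$. Hence $\|\mathbf c_w^\sigma\|_2\le\Gamma$ and $|\sigma(w-w')|\le\Gamma$. The last two coordinates of $\mathbf c_w^\sigma$ and $\mathbf c_{w'}^\sigma$ form a minor of modulus $|\sigma(w-w')|$. By Lagrange's identity, the angle $\theta_\sigma$ between the two normals satisfies
$$\sin\theta_\sigma\ge|\sigma(w-w')|/\Gamma^2.$$
Since $\prod_\sigma|\sigma(w-w')|\ge1$ and each factor is at most $\Gamma$, at most $n/K$ factors are smaller than $\Gamma^{-K}$. For every other $\sigma$, Lemma~\ref{lm:lift} bounds the squared affinity of the symmetric powers by $\Gamma^{2K+4}/\rho=1/K$.

Squared affinity averages over the $n$ orthogonal blocks. It is unchanged by tensoring with $\C^p$ and by passing to real coordinates. So without $\mathbf B$, the affinity is at most $\sqrt{2/K}\le\epsilon/2$. Applying $\mathbf B$ moves each unit vector by at most $1/K$, and hence each projector by at most $1/K$ in spectral norm. Thus $\aff(\calS_w,\calS_{w'})\le\epsilon/2+2/K\le\epsilon$.

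\emph{Part (c).} We omit $\sigma$ when it is the identity. Let $\calW\not\supseteq\calV_w$. Some linear functional vanishes on $\calW$ but not on $\calV_w$. It defines a form $f$ of degree $t$ that is not identically zero on $\calH_w$. If the label is $w$ and $\bv\in\calW$, then $f(\ba,\ba\cdot\bx+w,1)=0$. The left side is a nonzero polynomial in $\ba$, since it is a dehomogenization of $f|_{\calH_w}$. The coordinates of $\ba$ are independent and uniform on $q^n$ distinct complex numbers, so this event has probability at most $\eta$.

Apply Lemma~\ref{lm:rank} to each label. By \eqref{eq:size}, the total failure probability is at most $4mN\sqrt\eta=o(1)$. Otherwise, every subset $U$ of a cluster has $\rank\{\bv_i\}_{i\in U}\ge\min(r_0,|U|/2)$.

Now fix the $\bv_i$. Step 3 of Algorithm~\ref{alg:red} has the form in Lemma~\ref{lm:rado}, with $\calE_i=\bigoplus_\sigma\sigma(\bv_i)\otimes\C^p$. Automorphisms preserve the vanishing of minors, so
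\begin{equation}\label{eq:dim}
\dim_\R\sum_{i\in U}\calE_i=2np\cdot\rank_\C\{\bv_i\}_{i\in U}.
\end{equation}
If $U$ lies in one cluster and $|U|\le r$, this is at least $\min(r,np|U|)\ge|U|$. Lemma~\ref{lm:rado} gives (c).

\emph{Part (d).} Apply Algorithm~\ref{alg:red} to null samples instead. Given $u_1,u_2$, the first $h+1$ coordinates of $\by$ are independent and uniform on sets of size $q^n$. Every nonzero form of degree $t$ therefore vanishes at $\by$ with probability at most $\eta$. The argument for (c), with $\calV=\C^{M_0}$, shows that every $M$ points are independent with probability at least $0.98$.

Suppose an algorithm violates (d). Given $N$ samples, transform them, run the algorithm within its time bound, and apply Lemma~\ref{lm:dep}. The lemma applies because $\epsilon\ge3/\rho$ and $N\ge M^3\ge\rho mM$. Accept if a dependent set is found. Determinants over $\mathbb Q(\zeta)$ can be computed exactly in polynomial time. We accept with probability at least $0.49$ in the planted case and at most $0.02$ in the null case. Finally, $\log M=\Theta(n\log n)=\Lambda^{1/2+o(1)}$, so the total time is $2^{\Lambda^{(1+\nu)/2+o(1)}}$. This contradicts Assumption~\ref{asm}. \hfill$\square$

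\medskip\noindent\textbf{Proof of Theorem~\ref{thm:rsr}}\\
Use the same construction with three changes: drop the last coordinate of $\by$, use the given $\rho$, and set $t=(\rho-1)h$. Now $M_0=\binom{h+t}{h}$ and $r_0=\binom{h+t-1}{h-1}=M_0/\rho$, and \eqref{eq:size} still holds. We have $\by=(\ba,\ba\cdot\bx+w)$. Define $\calV_0$ and $\calS=\calS_0$ as before from the hyperplane $\{(\ba,\ba\cdot\bx)\}\subset\C^{h+1}$. A point is an inlier exactly when $w=0$, which has probability $(2P+1)^{-2n}\ge M^{-\epsilon}$.

For $w\ne0$, the affine hyperplane $\{(\ba,\ba\cdot\bx+w)\}$ misses the origin, so no nonzero form vanishes on it. Summing over $w$, the probability that a point is an outlier with $\bv$ in a given proper subspace is at most $m\eta$. Apply Lemma~\ref{lm:rank} three times: to the inliers in $\calV_0$, to the outliers in $\C^{M_0}$, and to the outliers in $\C^{M_0}/\calV_0$. All three conclusions hold with probability $1-o(1)$.

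Let $U$ consist of $n_1\le r$ inliers and $n_2$ outliers, with $|U|\le M$. If $n_2\ge2M_0$, its vectors $\bv_i$ have rank $M_0\ge|U|/(2np)$. Otherwise $M_0-r_0\ge M_0/2\ge n_2/4$, and the rank is at least
$$
\min(r_0,n_1/2)+\min(M_0-r_0,n_2/2)\ge\frac{n_1}{2np}+\frac{n_2}{4}\ge\frac{|U|}{2np}.
$$
By \eqref{eq:dim} and Lemma~\ref{lm:rado}, every $M$ points with at most $r$ inliers are independent, with probability at least $0.98$. Any $r+1$ inliers are dependent. In the null case, as before, every $M$ points are independent with probability at least $0.98$. So testing the output of the algorithm for dependence distinguishes the two cases, within the same time bound as above. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:hyp}}\\
In the planted case, $b-\ba\cdot\bx$ is one of the $m$ distinct integers $e+qz$ with $|e|\le h$ and $|z|\le2h^2$. List them as $w_j$, $j\in\mathbb Z_m$. For each sample, draw $\pi\in\mathbb Z_m$ and $g_j\in\{1,\dots,G\}$ uniformly and independently. Output
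$$
\bd=(g_j\by^{j})_{j\in\mathbb Z_m},\qquad \by^j=(\ba,\ b-w_{j+\pi})\in\R^{h+1}.
$$
Let $\calS_k$ be the hyperplane of vectors whose $k$th block lies in $\calH=\{(\ba,\ba\cdot\bx)\}$. The normals have disjoint supports. The point lies on $\calS_k$ exactly when $w_{k+\pi}=b-\ba\cdot\bx$. This holds for a single $k$, which is uniform because $\pi$ is.

Fix $k$ and $j$. Put $\calV=\calH$ if $j=k$, and $\calV=\R^{h+1}$ otherwise. Given $\pi$, a point with label $k$ has $\by^j=(\ba,\ba\cdot\bx+w_{k+\pi}-w_{j+\pi})$. As $\ba$ ranges over $\R^h$, these vectors span $\calV$. So a functional that does not vanish on $\calV$ gives a nonzero affine function of $\ba$, and Lemma~\ref{lm:rank} applies with $\eta=1/q$. It holds for all pairs $(k,j)$ except with probability $4m^2N/\sqrt q\le0.01$.

In Lemma~\ref{lm:rado}, $\dim\sum_{i\in U}\calE_i$ is now the sum of the ranks in the $m$ blocks. Let $U$ lie in cluster $k$, with $|U|\le M-1$. If $|U|\ge2h+2$, this sum is $M-1$. Otherwise two blocks $j\ne k$ already contribute at least $|U|$. So \eqref{eq:hall} holds, and Data Model~\ref{dm} follows. In the null case the same argument applies with $\calV=\R^{h+1}$ in every block and $|U|\le M$. \hfill$\square$

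\medskip\noindent\textbf{Proof of Theorem~\ref{thm:sq}}\\
Write a standard Gaussian vector in $\R^{h+2}$ as $\by_\theta=(\varrho\cos\theta,\varrho\sin\theta,\mathbf z)$, where $\theta$ is uniform and $\varrho,\theta,\mathbf z$ are independent. The fixed distribution is that of $\by_\theta^{\otimes t}$. For the mixture, draw a Haar orthogonal matrix $\mathbf O$ once. Then sample $(\mathbf O\by_\theta)^{\otimes t}$ with $\theta$ uniform on the $2m$ multiples of $\pi/m$.

Before lifting, this is a uniform mixture on $m$ hyperplanes that share a subspace of dimension $h$. Each component has a density on its hyperplane. Nonzero polynomials vanish only on null sets, so the geometric claims follow from Lemma~\ref{lm:lift}.

Every query is a function $f:\R^{h+2}\to[-1,1]$ of the vector before lifting. Put $F_{\mathbf O}(\theta)=\E_{\varrho,\mathbf z}f(\mathbf O\by_\theta)$. The means of $f$ under the two distributions differ by
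$$
\Delta(\mathbf O)=\frac1{2m}\sum_{j=0}^{2m-1}F_{\mathbf O}(\pi j/m)-\widehat F_{\mathbf O}(0).
$$
Composing $\mathbf O$ with a uniform rotation of the first two coordinates preserves its law and translates $F_{\mathbf O}$. Parseval's identity then gives $\E\Delta^2=\sum_{k\ne0}\E|\widehat F_{\mathbf O}(2mk)|^2$.

Let $\bar f$ be the function on the unit sphere obtained by averaging $f$ over the Gaussian radius. Then $\widehat F_{\mathbf O}(l)=\langle\bar f\circ\mathbf O,e^{\mathrm il\theta}\rangle$ for the uniform probability measure. The function $e^{\mathrm il\theta}$ has norm one and is orthogonal to all polynomials of degree less than $|l|$. The spherical harmonics of degree $j$ form pairwise inequivalent irreducible representations, of dimension $\binom{j+h}{h}+\binom{j+h-1}{h}$. Schur orthogonality and $\|\bar f\|\le1$ therefore give
$$\E|\widehat F_{\mathbf O}(l)|^2\le\binom{|l|+h}{h}^{-1}.$$
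Put $L=\binom{2m+h}{h}$. For $k\ge1$ and $h,m\ge2$,
$$
\frac1L\binom{2mk+h}{h}\ge\frac{(2mk+1)(2mk+2)}{(2m+1)(2m+2)}\ge\frac{k^2}2.
$$
Hence $\E\Delta^2\le7/L$.

Fix the coins of the algorithm and answer each query with its mean under the fixed distribution. By Markov's inequality, all $Q$ answers are also valid for the mixture, except with probability $7Q/(L\xi^2)$ over $\mathbf O$. This probability must be at least $1/4$, which proves the first bound.

For $t=(\rho-1)(h+1)$ we have $\rho^h\le r\le(5\rho)^h$. So $h\le\log_2r\le\sqrt m$, and $L\ge(2m/h)^h\ge m^{h/2}\ge r^{\log m/(2\log5\rho)}$. \hfill$\square$

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:upper}}\\
\emph{Step 2 of the algorithm.} We have $0\preceq\mathbf A\preceq\mathbf I$ and $A_{ii}\le\lambda_i$. So each weight changes $O(\delta^{-1}\log(M/\delta\omega))$ times. Write $A_{ii}=\lambda_ia_i/(1+\lambda_ia_i)$, where $a_i=\bd_i^T(\mathbf H-\lambda_i\bd_i\bd_i^T)^{-1}\bd_i$. Reducing $\lambda_i$ multiplies $A_{ii}$ by at least $1-\delta$, and reducing another weight cannot decrease it. At the end, all $A_{ii}\le\theta$, and $A_{ii}\ge(1-\delta)\theta$ outside $F$. In particular $A_{ij}^2\le\theta^2$.

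Let $\calW$ be spanned by the eigenvectors of $\mathbf H$ with eigenvalue at least $1/\delta$. Then
$$(1-\delta)\dim\calW\le\operatorname{tr}(\mathbf I-\mathbf H^{-1})=\operatorname{tr}\mathbf A\le\bar r.$$
A point of $F$ has squared distance at most $\bd_i^T\mathbf H^{-1}\bd_i/\delta\le\omega^2/(2M)$ from $\calW$. By the definition of $\omega$, the set $F$ cannot contain $\dim\calW+1$ independent points. Hence $\dim\spn F<(1+\gamma)r$.

Fix a cluster $k$ with at least $\alpha N$ points. Let $I$ be its part in $Y$, and put $\ell=|I|$. Suppose that $\ell\ge\alpha|Y|$ and $\ell\ge\alpha N/(2r)^{T-1}$, as is true at the start.

\emph{Case 1: $|I\cap F|\ge\delta\ell$.} Since $\delta\ell\ge r$, the span of $F$ contains $\calS_k$. By its dimension, it contains no other $\calS_j$. So it holds at most $mr$ points of other clusters, and Step 3 outputs $\calS_k$ with probability at least $1-mr^2/(\alpha N)\ge1/2$.

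\emph{Case 2: $|I\cap F|<\delta\ell$.} The block $\mathbf A_{II}$ has rank at most $r$ and trace at least $(1-\delta)^2\theta\ell$. Put $\mu_j=\sum_{i\in I}A_{ij}^2/\theta^2$. By Cauchy--Schwarz, $\sum_{j\in I}\mu_j\ge(1-4\delta)\ell^2/r$. Since $\mathbf A^2\preceq\mathbf A$, the expected number of points kept in Step 4 is at most $1/\theta=|Y|/\bar r\le|Y|/r$, for every $j$. This also bounds $\mu_j$. It follows that $\mu_j\ge(1-5\delta)\ell/r$ for at least $\delta\ell^2/|Y|\ge\delta\alpha^2|Y|$ indices $j$.

For such a $j$, we have $\mu_j\ge\alpha N/(2r)^T\ge4/\delta^2$. By Chebyshev's inequality, with probability at least $1/2$, Step 4 keeps at least $(1-6\delta)\ell/r\ge\ell/(2r)$ points of $I$ and at most $(1+\delta)|Y|/\bar r$ points in all. The share $\ell/|Y|$ then grows by a factor of at least $(1-9\delta)(1+\gamma)\ge\sqrt{1+\gamma}$.

This growth cannot occur $T$ times in a row, because $\alpha(1+\gamma)^{T/2}>1$. So one run outputs $\calS_k$ with probability at least $(\delta\alpha^2/2)^T$. Since $\delta\ge1/(40r)$, a total of $(r/\alpha)^{O(T)}$ runs finds all of the at most $1/\alpha$ large clusters with probability $0.99$. Every output has dimension at most $r$ and contains more than $mr$ points, so it is a true subspace. \hfill$\square$

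\section{Proofs of the Auxiliary Lemmas}
\noindent\textbf{Proof of Lemma~\ref{lm:lift}}\\
Take an orthonormal basis of $\calH\cap\calH'$. Complete it by a unit vector $\mathbf e$ to an orthonormal basis of $\calH$, and by $\mathbf e'$ to one of $\calH'$. Then $|\langle\mathbf e,\mathbf e'\rangle|=\cos\theta<1$. The normalized symmetric monomials in these bases are orthonormal bases of the two symmetric powers. A monomial of degree $j$ in $\mathbf e$ has inner product $\langle\mathbf e,\mathbf e'\rangle^j$ with its counterpart and is orthogonal to all other monomials of the second basis.

The principal cosines are therefore $\cos^j\theta$, $0\le j\le t$, with multiplicities $\binom{h-1+t-j}{h-1}$. The value $j=0$ gives the intersection and has the largest multiplicity, $r_0h/(h+t)$. Summing the geometric series in $\cos^2\theta$ gives the affinity bound. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma~\ref{lm:rank}}\\
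It suffices to treat sets of size $u\le2\dim\calV$. Suppose such a set has rank less than $u/2$, and list its vectors by index. More than $u/2$ of them lie in the span of their predecessors, and each such span has dimension less than $\dim\calV$. For a fixed set and fixed positions of these vectors, successive conditioning bounds the probability by $\eta^{u/2}$. There are at most $N^u2^u$ choices. The total is at most $\sum_{u\ge1}(2N\sqrt\eta)^u\le4N\sqrt\eta$ when $4N\sqrt\eta\le1$. Otherwise the claim is trivial. \hfill$\square$

\medskip\noindent\textbf{Proof of Lemma~\ref{lm:rado}}\\
Rado's theorem \cite{rado} states that one can choose linearly independent vectors, one from each $\calE_i$ with $i\in J$, if and only if \eqref{eq:hall} holds. For such a $J$ we have $|J|\le M$, and some maximal minor of $(\mathbf L_i\bg_i)_{i\in J}$ is a nonzero polynomial of degree at most $M$ in the $\bg_i$. It vanishes with probability at most $M/G$. There are at most $(N+1)^M$ sets $J$, and a union bound completes the proof. \hfill$\square$

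\end{document}
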